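# Minimax Regret and Constraint Violation for CMDPs with Adversarial Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study episodic constrained Markov decision processes (CMDPs) with unknown transitions, adversarial losses and $I$ stochastic constraints, under full-information feedback. For $S$ states, $A$ actions and $T$ episodes of length $L$, the best known regret and constraint violation bounds are $\widetilde O(LS\sqrt{AT})$. The lower bound is $\Omega(L\sqrt{SAT})$. We give two polynomial-time algorithms that need neither Slater's condition nor bounded Lagrange multipliers. The first attains $\widetilde O(L\sqrt{\min\{I+1,S\}\,SAT})$ regret and violation for every $T$, even when violations cannot cancel across episodes. For a bounded number of constraints this is minimax optimal with no burn-in, which is new even without constraints. The second attains $\widetilde O(L\sqrt{SAT}+LS^5A)$ regret and cumulative violation for any number of constraints.

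## 1 Introduction

A CMDP models an agent that minimizes a loss while keeping other costs, such as risk or energy use, within a budget. When the model is known, this is a linear program over occupancy measures (Altman, 1999). In the online problem the agent must learn the transitions and the costs while an adversary changes the loss.

Qiu et al. (2020) proved $\widetilde O(LS\sqrt{AT})$ bounds on the regret and the constraint violation for this problem. They assume that certain Lagrange multipliers and error-bound constants are uniformly controlled. Stradi et al. (2024) removed such assumptions and disallowed cancellation of violations, with the same rate. Both use confidence sets that contain the whole transition vector, which costs a factor $\sqrt S$.

The goal of this paper is to remove that factor. This was recently done for unconstrained MDPs with losses fixed in advance. Those guarantees do not apply to Lagrangian losses, because the multipliers depend on the transition samples.

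Our main contribution is an algorithm that starts with confidence radii too small to contain the model. It enlarges a radius only when a holdout sample shows that a value function has overfitted. Constraints are enforced by feeding them to the learner as extra losses. The analysis has two key steps: **(1)** the holdout makes the algorithm optimistic at every state-action pair; **(2)** a short description of the whole run bounds the total enlargement. The description grows with $I$. For many constraints we therefore give a second algorithm, whose leading term depends on $I$ only logarithmically.

## 2 Related Work

All rates below are written for $S$ states in total over all layers.

For unconstrained adversarial MDPs with unknown transitions, Rosenberg and Mansour (2019) obtain $\widetilde O(LS\sqrt{AT})$ regret with full information. Tiapkin et al. (2025) and Schlisselberg et al. (2026) obtain leading terms $\widetilde O(L^3\sqrt{SAT})$ and $\widetilde O(L^{3/2}\sqrt{SAT})$.

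With bandit feedback, Jin et al. (2020) obtain $\widetilde O(LS\sqrt{AT})$. Kulkarni et al. (2026) reach the $\sqrt S$ dependence, and Levy et al. (2026) obtain $\widetilde O(L^{7/4}\sqrt{SAT})$ for all $T$. Li and Tsuchiya (2026) and Zhang (2026) attain the optimal leading term, plus lower-order terms. The bound of Li and Tsuchiya is $\widetilde O(L\sqrt{SAT}+L^2S^3A^2\max\{SA,L^2\})$. These works with $\sqrt S$ dependence assume an oblivious adversary and have no constraints.

For constrained problems with adversarial losses, the closest results are those of Qiu et al. (2020) and Stradi et al. (2024, 2025). The latter allow bandit feedback. Zuo and Stradi (2026) optimize the dependence on the feasibility margin. With fixed rewards, Liu et al. (2026) study near-optimal sample complexity, and Zhou (2026) treats linear CMDPs without strict feasibility.

Several of our tools are borrowed:

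- The union bound over runs extends the profile argument of Zhang et al. (2024), which Tiapkin et al. (2025) brought to adversarial losses.
- Validating guessed confidence widths on a holdout is the Guess and Check method of Rogers et al. (2020).
- Our backup integrates a confidence band for a distribution function, as in Anderson (1969). It is used inside entropy-regularized dynamic programming (Neu et al., 2017).
- Stepping along violated constraints goes back to Polyak (1967). See Hutchinson and Alizadeh (2025) for an online version.
- The second algorithm uses defensive forecasting (Vovk et al., 2005) and the occupancy bounds of Jin et al. (2020). Like Li and Tsuchiya (2026) and Zhang (2026), it corrects model error with fresh transitions. Its geometrically growing multiplier is in the spirit of Sinha and Vaze (2024).

## 3 Problem Formulation

We use the model of Qiu et al. (2020). The $S$ states form layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_L=\{s_L\}$, so $S\ge L+1$. There are $A\ge2$ actions. From a *pair* $x=(s,a)$ with $s\in\mathcal S_k$, the next state is drawn from an unknown distribution $P_x$ on $\mathcal S_{k+1}$. We write $pw=\sum_{s'}p(s')w(s')$.

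The occupancy measure $\theta(s,a,s')$ of a policy is the probability that it traverses $(s,a,s')$. Its marginal on pairs is denoted by $q(x)$. Both have total mass $L$.

In episode $t$ the learner plays a Markov policy $\pi_t$, with true occupancy measure $\theta^t$ and marginal $q_t$. It then observes its trajectory, the loss function $f^t(s,a,s')$, and the cost functions $g_i^t(s,a,s')$ for $i\le I$. The budgets $\mathbf c=(c_i)$ are known. Let $\mathbf g^t(\theta)=(\langle g_i^t,\theta\rangle)_i$.

**Assumption 1.** The losses are fixed in advance. The tuples $(g_i^t)_i$ are i.i.d. over $t$ with mean $(g_i)_i$, independently of the transitions. Some policy is feasible, that is, $\mathbf g(\theta):=(\langle g_i,\theta\rangle)_i\le\mathbf c$.

**Assumption 2.** $\|f^t\|_\infty\le1$, $\sum_i\|g_i^t\|_\infty\le1$ and $\sum_i|c_i|\le L$.

Random losses that are independent of everything else are covered by conditioning. Let $\theta^*$, with marginal $q^*$, minimize $\sum_t\langle f^t,\theta\rangle$ over feasible occupancy measures. Define

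$$\mathrm{Regret}(T)=\sum_t\langle f^t,\theta^t-\theta^*\rangle,\qquad \mathrm{Violation}(T)=\Big\|\Big[\sum_t(\mathbf g^t(\theta^t)-\mathbf c)\Big]_+\Big\|_2 .$$

We also consider the violation without cancellation,

$$\mathrm{Violation}^+(T)=\sum_t\big\|[\mathbf g(\theta^t)-\mathbf c]_+\big\|_2 .$$

Fix a confidence level $\zeta\in(0,1)$ and put

$$Z=2(I+1)SAT,\qquad \iota=\lceil10\log(Z/\zeta)\rceil,\qquad d=\min\{I+1,\ \max_k|\mathcal S_k|\}.$$

## 4 Proposed Algorithms

Both algorithms use the same update. Given $\eta>0$, a policy $\pi$ with full support and numbers $y(x)$, the *soft update* of $\pi$ by $y$ is the pair $(v,\pi^+)$ with $v(s_L)=0$ and

$$v(s)=-\frac1\eta\log\sum_a\pi(a|s)e^{-\eta y(s,a)},\qquad \pi^+(a|s)=\pi(a|s)e^{\eta(v(s)-y(s,a))}.\tag{1}$$

### 4.1 Computing Optimistic Policies

Set $\eta=\iota^2\sqrt{dSA/T}/L$. If $\eta L>1$, any policy satisfies Theorem 1 below, since all three metrics are at most $2LT$. We therefore assume $\eta L\le1$.

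**Data.** After $\pi_t$ is chosen, a fair coin makes episode $t$ a *counting* episode or a *sampling* episode. A counting episode only increments a counter $C(x)$ at each visited pair. A sampling episode only appends each observed successor of $x$ to a list $Y_x$.

Every pair starts at *level* $0$. It moves to level $N\in\{\iota,2\iota,4\iota,\dots\}$ when $C(x)$ reaches $21N$. At that time we set:

- $\widehat P_x$, the empirical distribution of entries $2N+1,\dots,3N$ of $Y_x$ (the training sample);
- $\check P_x$, the empirical distribution of entries $3N+1,\dots,4N$ (the holdout);
- the radius $\alpha_x=4\iota/\sqrt N$.

We call $(x,N)$ a *block*. Different blocks use disjoint entries. If a list is too short, the algorithm stops learning and plays arbitrarily.

**Backup.** Let $\phi(p)=\arcsin\sqrt p$ and $\psi_\alpha(p)=\sin^2([\phi(p)-\alpha]_+)$. For $w\ge0$ define

$$\mathcal B_x(w)=\int_0^\infty\psi_{\alpha_x}\big(\widehat P_x(w>\xi)\big)\,d\xi ,$$

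which is computed by sorting $w$. At level $0$ let $\mathcal B_x\equiv0$.

**Planning.** The algorithm stores a prior policy $\rho$ and an accumulated loss $U(s,a,s')\ge0$. The procedure Plan$(U)$ computes, backward over the layers,

$$W_x=U(x,\cdot)+V,\qquad Q(x)=\mathcal B_x(W_x),\qquad (V,\pi^U)=\text{the soft update of }\rho\text{ by }Q .$$

The *current policy* is $\pi^U$. To *commit* means to set $\rho\leftarrow\pi^U$ and $U\leftarrow0$. Since $\mathcal B_x(0)=0$, committing and then changing the backups leaves the current policy unchanged.

**Pricing.** For a loss $u$ with values in $[0,1]$, the procedure Price$(u)$ works as follows.

1. Run Plan$(U)$ and Plan$(U+u)$, obtaining $(V,W)$ and $(V',W')$.
2. Go through the pairs $x$ of positive level, the two vectors $w\in\{W'_x,\,W'_x-W_x\}$, and the states $s''$ of the next layer, in a fixed order. For the level set $E=\{s':w(s')\ge w(s'')\}$, test whether
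$$\big|\phi(\widehat P_x(E))-\phi(\check P_x(E))\big|\le\alpha_x/2 .$$
3. At the first failed test, commit, double that $\alpha_x$, and go back to step 1. If no test fails, return $V'(s_0)-V(s_0)$.

Pricing never changes the current policy.

### 4.2 Enforcing the Constraints

Given $n$ past episodes, let $\widehat g_i$ and $\nu_i$ be the averages of $g_i^t$ and of $\|g_i^t\|_\infty$. Put $r_i=\nu_i+1/I$ and $\sigma_i=2\sqrt{\nu_i\iota/n}+4\iota/n$, and define

$$h_i=\frac12\Big(1+\frac{\widehat g_i}{r_i}\Big),\qquad b_i=\frac12\Big(L+\frac{c_i+L\sigma_i}{r_i}\Big).\tag{2}$$

Then $h_i$ takes values in $[0,1]$, and every occupancy measure satisfies

$$2r_i(\langle h_i,\theta\rangle-b_i)=\langle\widehat g_i,\theta\rangle-c_i-L\sigma_i .\tag{3}$$

Let $\tilde f^t=(1+f^t)/2$.

> **Algorithm 1 (Validated Optimistic Planning).** Start with uniform $\rho$, $U=0$, $h_i=0$ and $b_i=0$. For $t=1,\dots,T$:
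>
> 1. If $t\in\{2,4,8,\dots\}$, commit and refresh (2) with $n=t-1$.
> 2. Sweep through $i=1,\dots,I$. If Price$(h_i)>b_i+\eta L^2$ and fewer than $T^2$ repairs have been made in the whole run, make a *repair*: set $U\leftarrow U+h_i$ and restart the sweep.
> 3. Play $\pi_t=\pi^U$ and record the data as the coin dictates.
> 4. Set $p_t=\text{Price}(\tilde f^t)$, and then $U\leftarrow U+\tilde f^t$.
> 5. For each pair that is due to change level, commit and change its level.

The algorithm makes polynomially many planning passes, each with $O(S^2A\log S)$ real operations.

### 4.3 A Variant for Many Constraints

Here we set $\eta=\sqrt{SA/T}/L$ and $\kappa=1/(4S)$. We assume $T\ge16S^3A$, since otherwise Theorem 2 below is trivial. Thus $\eta L\le\kappa$.

We first describe a *betting learner* for losses $u_t$ with values in $[0,1]$. It starts from the uniform policy. Let $n_t(x)$ count the visits to $x$ before round $t$. Let $\mathcal P_t(x)$ be the set of distributions within $\ell_1$ distance

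$$\varepsilon_t(x)=2\sqrt{S\iota/\max\{1,n_t(x)\}}$$

of the empirical distribution of these visits (all distributions if there are none). Let $\underline q_t(x)$ and $\overline q_t(x)$ be the least and greatest probabilities that $\pi_t$ visits $x$ under kernels from these sets. They are computed by dynamic programming.

After receiving $u_t$, the learner computes $y(x)$ and the soft update $(v,\pi_{t+1})$ of $\pi_t$ by $y$, backward over the layers. At $x$ let $w_x=u_t(x,\cdot)+v$. Let $y^-$ and $y^+$ be the minimum and maximum of $-\frac2\eta\log(p\,e^{-\eta w_x/2})$ over $p\in\mathcal P_t(x)$, and let $\omega=y^+-y^-$.

The round is *idle* for $x$ if $\underline q_t(x)<\max\{(1-\kappa)\overline q_t(x),1/T\}$. Otherwise it belongs to the *class* $(x,\beta)$, where $\beta$ is the power of two with $\beta\le\underline q_t(x)<2\beta$. Each class keeps two wealths $K^+$ and $K^-$, initially $1$. There are three cases.

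- **Idle rounds.** Set $\tilde y=y^-$ and $y(x)=\tilde y$.
- **Saving rounds.** In the first $\lceil48\iota/(\eta\beta)\rceil$ rounds of a class, set $\tilde y=y^-$ and $y(x)=\tilde y-1$.
- **Betting rounds.** In later rounds let $\gamma=\beta/\underline q_t(x)$. Set $\tilde y=y^-$ if $\gamma K^+\ge K^-$, and $\tilde y=y^+$ otherwise. Set $y(x)=\tilde y-2\kappa\omega$. Let $z=e^{\eta(\tilde y-w_x)/2}-1$. If the trajectory of round $t$ went from $x$ to $s'$, multiply $K^+$ by $1+\gamma z(s')/8$ and $K^-$ by $1-z(s')/8$.

Let $R=C_0\iota^2(L\sqrt{SAT}+LS^5A)$, where $C_0\ge10$ is the absolute constant of Lemma 9.

> **Algorithm 2.** Run phases $m=0,1,\dots$ until $T$ episodes are played. Each phase starts a fresh betting learner and sets the multiplier to $0$. In episode $t$ of phase $m$:
>
> 1. Play the learner's policy. Let $G_t\in\mathbb R^I$ be the vector of total costs along the trajectory, minus $\mathbf c$.
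> 2. Give the learner the loss $u_t=\frac12+2^{-m-2}\big(f^t+2^m\sum_i\lambda_{t,i}g_i^t\big)$.
> 3. Let $\lambda_{t+1}$ be the Euclidean projection of $\lambda_t+G_t/(2L\sqrt T)$ onto $\{\lambda\ge0:\|\lambda\|_2\le1\}$.
> 4. End the phase if $\|[\sum G_\tau]_+\|_2\ge10R$, where the sum runs over the phase so far.

## 5 Main Results

**Theorem 1.** *Under Assumptions 1 and 2, for every $T\ge1$, Algorithm 1 satisfies, with probability at least $1-\zeta$,*

$$\max\{\mathrm{Regret}(T),\ \mathrm{Violation}(T),\ \mathrm{Violation}^+(T)\}\le O\big(\iota^2L\sqrt{dSAT}\big).$$

**Theorem 2.** *Under Assumptions 1 and 2, for every $I$ and $T$, Algorithm 2 satisfies, with probability at least $1-\zeta$,*

$$\max\{\mathrm{Regret}(T),\ \mathrm{Violation}(T)\}\le O\big(\iota^3(L\sqrt{SAT}+LS^5A)\big).$$

All hidden constants are absolute. Up to logarithms, Theorem 1 improves the bound of Qiu et al. (2020) by the factor $\sqrt{S/d}\ge1$. Theorem 2 improves it by $\sqrt S$ for every $I$ once $T\ge S^9A$.

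**Remark 1 (optimality).** Domingues et al. (2021) prove an $\Omega(L\sqrt{SAT})$ lower bound on expected regret for $T\gtrsim SA$ and $L\gtrsim\log S$. Their hard instances share one reward function and one optimal value. If we require the policy to attain that value, the violation equals their regret. The lower bound therefore applies to each of the three metrics. For $I=O(1)$, Theorem 1 matches it up to logarithms over this whole range of $T$.

**Remark 2 (scope).** Both theorems use full-information feedback. For large $I$, we do not obtain the optimal rate for $\mathrm{Violation}^+$ or for small $T$.

## 6 Theoretical Analysis

The lemmas in this section are proved in the supplementary material. "With high probability" means with failure probability at most $Z^3e^{-\iota}\le\zeta/(10T)$.

### 6.1 Proof of Regret Bound

The first lemma serves both algorithms.

**Lemma 1.** *Let $(v,\pi^+)$ be the soft update of $\pi$ by $y$. Let $u$ be a loss and $w_x=u(x,\cdot)+v$. Then*

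$$v(s_0)=\langle u,\theta^*\rangle+\sum_{x=(s,a)}q^*(x)\Big[y(x)-P_xw_x+\frac1\eta\log\frac{\pi^+(a|s)}{\pi(a|s)}\Big].\tag{4}$$

*If $0\le u\le1$ and all $w_x\le L$, then the occupancy measure $\theta$ of $\pi$ satisfies*

$$\langle u,\theta\rangle\le v(s_0)+\eta L^2+\frac1\eta\sum_xq(x)\big[e^{-\eta y(x)}-P_xe^{-\eta w_x}\big].\tag{5}$$

Call a set $E$ *accurate* at $x$ if $|\phi(\widehat P_x(E))-\phi(P_x(E))|\le\alpha_x$.

**Lemma 2.** *(a) For $W,w\ge0$, we have $0\le\mathcal B_x(w)\le\mathcal B_x(W+w)-\mathcal B_x(W)\le\max w$.*

*(b) Suppose $x$ has positive level, $w\ge0$, and all sets $\{w>\xi\}$ are accurate. Then $\mathcal B_x(w)\le P_xw$. If also $w\le L$, then*

$$e^{-\eta\mathcal B_x(w)}-P_xe^{-\eta w}\le\eta^2L/8+2\iota\alpha_x^2 .$$

**Lemma 3.** *With high probability, no list is ever too short, and for all $x$ and $N$, the sum of $q_t(x)$ over the episodes played with $x$ at level $N$ is at most $172\max\{N,\iota\}$.*

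The next lemma is the key step. A single radius may grow substantially, but the total growth is small. Let $\bar\alpha_{x,N}$ be the final radius of a block that is used.

**Lemma 4.** *With high probability, every set that passes a test is accurate, and*

$$\sum_{(x,N)}N\bar\alpha_{x,N}^2\le272\,dSA\iota^3 .$$

**Lemma 5.** *With high probability, $\|\widehat g_i-g_i\|_\infty\le\sigma_i$ for all $i$ at every refresh. In that case $\langle h_i,\theta^*\rangle\le b_i$ at all times.*

For the rest of the proof of Theorem 1, we work on the events of Lemmas 3–5.

**Lemma 6.** *There are $e_t\ge0$ with $\sum_te_t=O(\eta L^2T)$ such that every call Price$(u)$ made in episode $t$ with current policy $\pi_t$ returns at least $\langle u,\theta^t\rangle-e_t$. All prices are nonnegative.*

**Lemma 7.** *If $M$ repairs are made in total, then*

$$\sum_tp_t+M\eta L^2\le\sum_t\langle\tilde f^t,\theta^*\rangle+\eta L^2T .$$

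*Proof of the regret bound in Theorem 1.* We decompose

$$\tfrac12\mathrm{Regret}(T)=\underbrace{\sum_t\big(\langle\tilde f^t,\theta^t\rangle-p_t\big)}_{\text{Term (I)}}+\underbrace{\sum_t\big(p_t-\langle\tilde f^t,\theta^*\rangle\big)}_{\text{Term (II)}} .$$

Term (I) is $O(\eta L^2T)$ by Lemma 6. Term (II) is at most $\eta L^2T$ by Lemma 7. Finally, $\eta L^2T=\iota^2L\sqrt{dSAT}$. ∎

### 6.2 Proof of Constraint Violation Bound

**Lemma 8.** *In every episode, $\langle h_i,\theta^t\rangle-b_i\le\eta L^2+e_t$ for all $i$.*

*Proof of the violation bounds in Theorem 1.* Fix $t$ and let $D_i=[\langle g_i,\theta^t\rangle-c_i]_+$. Feasibility of $\theta^*$ gives $\|D\|_1\le\sum_i|\langle g_i,\theta^t-\theta^*\rangle|\le2L$. This handles $t=1$.

For $t\ge2$, the last refresh used $n\ge t/4$ episodes. By (3) and Lemmas 5 and 8,

$$D_i\le2r_i(\eta L^2+e_t)+4L\sqrt{\nu_i\iota/n}+8L\iota/n .$$

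The inequality remains true if its last term is replaced by $\min\{D_i,8L\iota/n\}$. The vector of these minima has squared norm at most $2L\cdot8L\iota/n$. Since $\sum_ir_i\le2$ and $\sum_i\nu_i\le1$,

$$\|D\|_2\le4(\eta L^2+e_t)+8L\sqrt{\iota/n}.$$

Summing over $t$ gives $\mathrm{Violation}^+(T)=O(\eta L^2T)$. Next,

$$\mathrm{Violation}(T)\le\mathrm{Violation}^+(T)+\Big\|\sum_t\big(\mathbf g^t(\theta^t)-\mathbf g(\theta^t)\big)\Big\|_2 .$$

The last sum is a martingale whose increments have norm at most $2L$. By Fact 3 of Appendix A, its norm is at most $2L\sqrt{2T\iota}$ with high probability. A union bound over the four events completes the proof. ∎

### 6.3 Proof of the Bounds for Many Constraints

**Lemma 9.** *There is an absolute constant $C_0$ with the following property. Let each $u_t$ be determined, possibly adaptively, before the trajectory of round $t$ is drawn. With high probability, the betting learner satisfies $\sum_{t\le n}\langle u_t,\theta^t-\theta^*\rangle\le R$ for all $n\le T$.*

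*Proof of Theorem 2.* All sums in this paragraph run over phase $m$. Let $\mathrm{Reg}_m$ be the regret in this phase and $H_m=\|[\sum G_t]_+\|_2$. Assumption 2 gives $u_t\in[0,1]$ and $\|G_t\|_2\le2L$. By Lemma 9,

$$\mathrm{Reg}_m+2^m\sum\langle\lambda_t,\mathbf g^t(\theta^t)-\mathbf g^t(\theta^*)\rangle\le4\cdot2^mR .$$

The variables $\langle\lambda_t,G_t-\mathbf g^t(\theta^t)+\mathbf g^t(\theta^*)\rangle$ are bounded by $4L$ in absolute value. Their conditional means are $\langle\lambda_t,\mathbf g(\theta^*)-\mathbf c\rangle\le0$. By the maximal Azuma inequality, their sum is at most $4L\sqrt{2T\iota}$ with high probability. The standard bound for projected gradient ascent gives $\sum\langle\lambda_t,G_t\rangle\ge H_m-2L\sqrt T$. Hence

$$\mathrm{Reg}_m\le2^m(5R-H_m).\tag{6}$$

By a union bound over at most $T$ phases, (6) holds in all of them.

A completed phase has $H_m\ge10R$, so $\mathrm{Reg}_m\le-5\cdot2^mR$. If $\bar m$ is the last phase, then

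$$\mathrm{Regret}(T)\le5R\Big(2^{\bar m}-\sum_{m<\bar m}2^m\Big)=5R .$$

Since $\mathrm{Reg}_m\ge-2LT$, a completed phase has $2^m\le T$. There are thus at most $\log_2T+2\le\iota$ phases, each with $H_m\le10R+2L$. Therefore

$$\mathrm{Violation}(T)\le\iota(10R+2L)+\Big\|\sum_{t=1}^T\big(\mathbf g^t(\theta^t)-\mathbf c-G_t\big)\Big\|_2 .$$

By Fact 3, the last term is at most $2L\sqrt{2T\iota}$ with high probability. We used at most $2T+1$ events, so the total failure probability is at most $\zeta$. ∎

## 7 Conclusion

With full information and for large $T$, the minimax regret and cumulative violation of CMDPs with adversarial losses are $\widetilde\Theta(L\sqrt{SAT})$, and no constraint qualification is needed. For boundedly many constraints, this rate holds with no burn-in and no cancellation. It remains open whether these last two properties extend to arbitrarily many constraints or to bandit feedback.

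# Supplementary Material

## A Concentration Inequalities

Put $J=\lfloor\log_2T\rfloor+1$. We have $J\le\min\{T,\iota/6\}$, $\iota\ge20$ and $Z\le e^{\iota/10}$. Ville's inequality says that a nonnegative supermartingale started at $1$ ever exceeds $e^\iota$ with probability at most $e^{-\iota}$.

**Fact 1.** *Let $X_t\in[0,1]$ be adapted, with conditional means $\bar X_t$. Each of the inequalities*

$$\sum_{t\le n}X_t\le2\sum_{t\le n}\bar X_t+\iota,\qquad\sum_{t\le n}X_t\ge\frac12\sum_{t\le n}\bar X_t-\iota$$

*holds for all $n$ with probability at least $1-e^{-\iota}$.*

This is Ville's inequality for $\exp\sum(X_t-(e-1)\bar X_t)$ and $\exp\sum((1-1/e)\bar X_t-X_t)$.

**Fact 2.** *Let $\hat p$ be the mean of $N$ independent Bernoulli$(p)$ variables, and let $\Gamma=N(\phi(\hat p)-\phi(p))^2$. Then $\Pr(\Gamma\ge\xi)\le2e^{-\xi}$ and $\mathbb Ee^{\Gamma/2}\le3$.*

Indeed, Jensen's inequality gives $\mathrm{KL}(\hat p\|p)\ge-2\log\cos(\phi(\hat p)-\phi(p))\ge\Gamma/N$. The Chernoff bound gives the tail estimate, and integrating it gives the second claim.

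**Fact 3** (Pinelis, 1994). *A Euclidean martingale started at $0$, with $T$ increments of norm at most $b$, has final norm at most $b\sqrt{2T\iota}$ with probability at least $1-2e^{-\iota}$.*

## B Proofs of the Lemmas in Section 6.1

### B.1 Proof of Lemma 1

For any policy and any function $F$ on states, telescoping along the trajectory gives

$$\sum_{x=(s,a)}q(x)\,(F(s)-P_xF)=F(s_0)-F(s_L).$$

By (1), $y(x)+\frac1\eta\log\frac{\pi^+(a|s)}{\pi(a|s)}=v(s)$. Taking $q=q^*$ and $F=v$ proves (4).

For (5), take the policy $\pi$ and $F=e^{-\eta v}$. Since $F(s)=\sum_a\pi(a|s)e^{-\eta y(s,a)}$,

$$-\eta v(s_0)\le F(s_0)-1=\sum_xq(x)\big[e^{-\eta y(x)}-P_xe^{-\eta v}\big].$$

Moreover, $e^{-\eta v}=e^{-\eta w_x}e^{\eta u}\ge e^{-\eta w_x}+\eta u(1-\eta L)$. Substitute this and use $\langle u,\theta\rangle\le L$. ∎

### B.2 Proof of Lemma 2

(a) Level $0$ is trivial, so assume a positive level and write $\alpha=\alpha_x$. The function $\psi_\alpha$ vanishes where $\phi(p)\le\alpha$. Elsewhere its derivative is $\cos2\alpha-\sin2\alpha\cot2\phi(p)$, which increases from $0$. So $\psi_\alpha$ is convex and nondecreasing, and the set function $E\mapsto\psi_\alpha(\widehat P_x(E))$ is supermodular.

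For a supermodular set function $\nu$ with $\nu(\emptyset)=0$, the map $w\mapsto\int_0^\infty\nu(w>\xi)\,d\xi$ is concave on nonnegative vectors (Lovász, 1983). It is also positively homogeneous, hence superadditive. This proves the middle inequality. The last one follows from monotonicity and from $\mathcal B_x(W+c)=\mathcal B_x(W)+c\,\psi_\alpha(1)$ for constants $c\ge0$.

(b) Let $F(\xi)=P_x(w>\xi)$. Let $\mu$ and $\mathrm{Var}$ be the mean and variance of $w$ under $P_x$. Accuracy gives

$$\psi_{2\alpha}(F(\xi))\le\psi_\alpha(\widehat P_x(w>\xi))\le F(\xi).$$

Integrating the right inequality yields $\mathcal B_x(w)\le\mu$.

Now let $w\le L$. The second derivative of $\sin^2$ is bounded by $2$. By Taylor's theorem and the AM–GM inequality,

$$F-\psi_{2\alpha}(F)\le4\alpha\sqrt{F(1-F)}+4\alpha^2\le\frac\eta2(|\xi-\mu|+1)F(1-F)+\frac{8\alpha^2}{\eta(|\xi-\mu|+1)}+4\alpha^2 .$$

We integrate over $[0,L]$, using $F(1-F)\le1/4$ and

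$$\int_0^L|\xi-\mu|F(1-F)\le\int_\mu^L(\xi-\mu)F+\int_0^\mu(\mu-\xi)(1-F)=\frac{\mathrm{Var}}2 .$$

Since $L\le1/\eta$ and $16\log(1+L)+4\le2\iota$, we obtain

$$\mathcal B_x(w)\ge\mu-\frac\eta4\mathrm{Var}-\frac{\eta L}8-\frac{2\iota\alpha^2}\eta .$$

We have $e^r\ge1+r+r^2/3$ on $[-1,1]$ and $\log(1+r)\ge3r/4$ on $[0,1/3]$. Hence

$$-\frac1\eta\log P_xe^{-\eta w}\le\mu-\frac\eta4\mathrm{Var}\le\mathcal B_x(w)+\frac{\eta L}8+\frac{2\iota\alpha^2}\eta .$$

The claim follows because $r\mapsto e^{-\eta r}$ is decreasing and $\eta$-Lipschitz on $[0,\infty)$. ∎

### B.3 Proof of Lemma 3

Given the past, episode $t$ increases each of $C(x)$ and $|Y_x|$ with probability $q_t(x)/2$. Let $\Sigma=\sum_{\tau\le t}q_\tau(x)$. By Fact 1, with probability at least $1-3SAe^{-\iota}$, after every episode $t$ and for every $x$,

$$\Sigma/4-\iota\le C(x)\le\Sigma+\iota,\qquad|Y_x|\ge\Sigma/4-\iota .$$

If $C(x)=21N$ with $N\ge\iota$, then $|Y_x|\ge(21N-5\iota)/4\ge4N$. So the list is long enough.

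After any episode played at level $N$, we have $C(x)\le42\max\{N,\iota\}$. Hence $\Sigma\le4(C(x)+\iota)\le172\max\{N,\iota\}$. ∎

### B.4 Proof of Lemma 4

Condition on all cost functions.

**Step 1: an ideal run.** Draw in advance an infinite i.i.d. list from $P_x$ for each $x$. Sampling episodes take their transitions from the next unread entries. Coins, actions and the transitions of counting episodes use separate randomness, drawn independently for each episode. This construction gives the algorithm its correct law.

The *ideal* learner reads a block directly from the infinite list, whether or not its entries have been collected. It ignores the trajectories of sampling episodes. It agrees with the real learner unless a list is too short. By the proof of Lemma 3, this has probability at most $3SAe^{-\iota}$. It therefore suffices to analyze the ideal run.

There are at most $SAJ$ blocks. No test fails once $\alpha_x\ge\pi$, so each block has at most $J$ failures. Price is called at most $2(I+1)T^2$ times and restarts at most $SAJ^2$ times. Thus each block is tested at most $2S(2(I+1)T^2+SAJ^2)\le Z^2$ times.

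**Step 2: the holdouts do not overfit.** Fix a block $(x,N)$ and condition on all randomness except its holdout. The ideal learner sees this holdout only through test outcomes. So each set tested against it is determined by the earlier outcomes at this block.

These outcomes form a string of length less than $Z^2$ with at most $J$ failures. There are at most $Z^{2(J+1)}\le e^{\iota^2/5}$ such strings. By Fact 2 and a union bound over strings and blocks, with probability at least $1-e^{-\iota}$ every tested set satisfies

$$|\phi(\check P_x(E))-\phi(P_x(E))|\le\iota/\sqrt N\le\alpha_x/4 .\tag{7}$$

By the triangle inequality, every set that passes is accurate.

Suppose a block has a failure, and let $E$ be the set in its last failure. Define

$$\Gamma_{x,N}=N\big(\phi(\widehat P_x(E))-\phi(P_x(E))\big)^2,$$

and put $\Gamma_{x,N}=0$ for all other blocks. The radius at that failure was $\bar\alpha_{x,N}/2$. By (7), $\sqrt{\Gamma_{x,N}/N}>\bar\alpha_{x,N}/4-\bar\alpha_{x,N}/8$. So every used block satisfies

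$$N\bar\alpha_{x,N}^2\le16\iota^2+64\,\Gamma_{x,N}.$$

It remains to show that $\sum\Gamma_{x,N}\le4dSA\iota^3$ with probability at least $1-e^{-\iota}$.

If $d=\max_k|\mathcal S_k|$, apply Fact 2 to all of the at most $2^d$ sets at each block. A union bound gives $\Gamma_{x,N}\le d+2\iota$ for all blocks, which suffices. From now on let $d=I+1$.

**Step 3: a short transcript.** At each commit, write a record containing:

- the number of losses $\tilde f^t$ added so far;
- for each $i$, the number of copies of $h_i$ added since the previous commit;
- the cause of the commit.

The cause is a refresh, a level change at a named pair, or a failed test. For a failed test, the record names the pair, the vector ($W'_x$ or $W'_x-W_x$), the state $s''$, and the argument of Price (one of the $h_i$, or the next loss).

The number of possible records is at most

$$(T+1)(T^2+1)^I\big(1+SA+2(I+1)S^2A\big)\le Z^{2I+3}\le e^{d\iota}-1 .$$

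There are at most $J+SAJ+SAJ^2\le SA\iota^2$ commits. Hence there are at most $\exp(dSA\iota^3)$ possible transcripts.

**Step 4: replaying a fixed transcript.** Fix a possible transcript. It determines $U$, the $h_i$, the levels and the radii at every commit. For arbitrary training samples, we can therefore recompute the successive priors and the sets named in the failure records. This defines variables $\Gamma_{x,N}$ for the transcript. They equal the actual ones whenever this transcript occurs.

Planning proceeds backward over the layers. By induction over the commits, the replayed priors and values on layers above $k$ depend only on the training samples of layers above $k$. So the same is true of every set named at a pair in layer $k$.

Given those samples, the variables $\Gamma_{x,N}$ of layer $k$ are independent, and each satisfies $\mathbb Ee^{\Gamma_{x,N}/2}\le3$ by Fact 2. Integrating out layer $0$, then layer $1$, and so on, gives

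$$\mathbb E\exp\Big(\frac12\sum\Gamma_{x,N}\Big)\le3^{SAJ}.$$

Apply Markov's inequality and a union bound over transcripts. With probability at least $1-e^{-\iota}$,

$$\sum\Gamma_{x,N}\le2\big(dSA\iota^3+SAJ\log3+\iota\big)\le4dSA\iota^3 .\qquad∎$$

### B.5 Proof of Lemma 5

Let $\bar\nu_i=\mathbb E\|g_i^t\|_\infty$. Each entry of $g_i^t$ has variance at most $\bar\nu_i$. Apply Bernstein's inequality and Fact 1, with a union bound over entries, constraints and refreshes. With high probability,

$$\|\widehat g_i-g_i\|_\infty\le\sqrt{2\bar\nu_i\iota/n}+\frac{4\iota}{3n},\qquad\bar\nu_i\le2\nu_i+\frac{2\iota}n .$$

Together these give $\|\widehat g_i-g_i\|_\infty\le\sigma_i$. The second claim follows from (3), and is trivial before the first refresh. ∎

### B.6 Proof of Lemma 6

Consider the last pass of a call Price$(u)$, in which all tests succeed. Put $v=V'-V$, $y=Q'-Q$ and $w_x=W'_x-W_x=u(x,\cdot)+v$. By (1),

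$$e^{-\eta v(s)}=\sum_a\pi^U(a|s)e^{-\eta y(s,a)}.$$

So $v$ is the value of the soft update of the current policy by $y$. Backward induction with Lemma 2(a) gives $0\le v\le L-k$ on layer $k$, $0\le w_x\le L$, and $y(x)\ge\mathcal B_x(w_x)$. In particular, the price $v(s_0)$ is nonnegative.

By Lemma 4, the level sets of $w_x$ are accurate. Let $\delta_t(x)=2\iota\bar\alpha_{x,N}^2$ if episode $t$ is played with $x$ at level $N>0$, and $\delta_t(x)=1$ at level $0$. Lemma 2(b) gives

$$e^{-\eta y(x)}-P_xe^{-\eta w_x}\le\eta^2L/8+\delta_t(x),$$

and this is trivial at level $0$. By (5), the claim holds with $e_t=2\eta L^2+\frac1\eta\sum_xq_t(x)\delta_t(x)$. Finally, Lemmas 3 and 4 give

$$\sum_{t,x}q_t(x)\delta_t(x)\le172\Big(SA\iota+2\iota\sum_{(x,N)}N\bar\alpha_{x,N}^2\Big)=O(dSA\iota^4)=O(\eta^2L^2T).\qquad∎$$

### B.7 Proof of Lemma 7

The commits divide the run into epochs, within which $\rho$ and the backups are fixed. Let $U$ be the final accumulated loss of an epoch, with plan $(V,W,Q)$. By telescoping, $V(s_0)$ is the sum of the prices of the losses added in that epoch.

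Either $U=0$, or the level sets of $W_x$ passed their tests just before the last addition. In both cases $Q(x)\le P_xW_x$ for all $x$, by Lemmas 4 and 2(b). This is trivial at level $0$. Hence (4) gives

$$V(s_0)\le\langle U,\theta^*\rangle+\frac1\eta\sum_{s,a}q^*(s,a)\log\frac{\pi^U(a|s)}{\rho(a|s)} .$$

The next prior is $\pi^U$, so the logarithms telescope over the epochs. Their total contribution is at most $(L\log A)/\eta\le\eta L^2T$.

By Lemma 5, each repair has price greater than $b_i+\eta L^2\ge\langle h_i,\theta^*\rangle+\eta L^2$. Sum over the epochs and cancel the terms $\langle h_i,\theta^*\rangle$. ∎

## C Proof of the Lemma in Section 6.2

*Proof of Lemma 8.* Since $p_t\ge0$ and $\eta L\le1$, Lemma 7 gives $M\eta L^2\le2LT$. Hence $M\le2T^{3/2}/\iota^2<T^2$, and the cap on repairs is never reached.

In the final sweep of episode $t$, therefore, Price$(h_i)\le b_i+\eta L^2$ for every $i$. The current policy is $\pi_t$ throughout that sweep, so Lemma 6 applies. ∎

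## D Proof of the Lemma in Section 6.3

*Proof of Lemma 9.* Let $R_0=L\sqrt{SAT}$, so that $R_0=\eta L^2T=SA/\eta$. Sums over $t$ run over an arbitrary prefix of the rounds. We often drop the indices $t$ and $x$.

**Step 1: confidence sets.** By Hoeffding's inequality and a union bound over subsets, pairs and sample sizes, $P_x\in\mathcal P_t(x)$ for all $t,x$ with probability at least $1-SATe^{-\iota}$.

Apply Fact 1 to the visit indicators divided by $\max\{1,n_t(x)\}$. With probability at least $1-SAe^{-\iota}$, we get $\sum_tq_t(x)/\max\{1,n_t(x)\}\le4\iota$ for all $x$.

Work on these events and put $\Delta_t=\sum_xq_t(x)\varepsilon_t(x)$. Then

$$\sum_{t,x}q\,\varepsilon^2\le16S^2A\iota^2,\qquad\sum_t\Delta_t\le4\iota S\sqrt{LAT},\tag{8}$$

where the second bound uses Cauchy–Schwarz. Every member of $\mathcal P_t(x)$ is within total variation $\varepsilon_t(x)$ of $P_x$. Coupling trajectories until they first differ gives

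$$\overline q_t(s,a)-\underline q_t(s,a)\le2\pi_t(a|s)\Delta_t.\tag{9}$$

We have $y^\pm\in[\min w_x,\max w_x]$ and $4\kappa L\le1$. Backward induction then gives $|v|\le L-k$ on layer $k$, $\omega\le2L$, and $|w_x|,|\tilde y|,|y|\le L$.

Let $\mu=P_xw_x$ and $y^\circ=-\frac2\eta\log P_xe^{-\eta w_x/2}\in[y^-,y^+]$. By Jensen's inequality and Hoeffding's lemma, $0\le\mu-y^\circ\le\eta L^2/4$. Also $|e^{-\eta w_x/2}-1|\le\eta L\le1/2$. Therefore

$$|\tilde y-\mu|\le\omega+\eta L^2/4,\qquad\omega\le8L\varepsilon .\tag{10}$$

**Step 2: the bets.** Fix a class $(x,\beta)$. In a betting round, the conditional mean of the increment of $K^++K^-$ is

$$\frac q8(\gamma K^+-K^-)\,P_xz,\qquad\text{where }P_xz=e^{\eta(\tilde y-y^\circ)/2}-1 .$$

The choice of $\tilde y$ makes this nonpositive whenever $P_x\in\mathcal P_t(x)$. Stop the process just before the first round in which this inclusion fails. Ville's inequality gives $K^++K^-\le2e^\iota$ at all times, with probability at least $1-e^{-\iota}$.

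For $r\ge-1/2$ we have $(1+r)^{-1}\le1-r+2r^2$. Since $\gamma\le1$, both

$$\frac1{K^+}\exp\Big(\frac18\sum q\gamma\,P_x\big(z-\tfrac{z^2}4\big)\Big)\quad\text{and}\quad\frac1{K^-}\exp\Big(\frac18\sum q\,P_x\big(-z-\tfrac{z^2}4\big)\Big)$$

are supermartingales, where the sums run over the betting rounds of the class. Two more applications of Ville's inequality show that both sums stay below $8(2\iota+\log2)\le24\iota$.

Define $\chi=1-P_xe^{\eta(\tilde y-w_x)}$ in every round. In betting rounds $|z|\le1$, so

$$\tfrac\eta2(\tilde y-\mu)=P_x\log(1+z)\le P_x\big(z-\tfrac{z^2}4\big),\qquad\chi=P_x(-2z-z^2)\le2P_x\big(-z-\tfrac{z^2}4\big).$$

It follows that

$$\sum\frac q{\underline q}(\tilde y-\mu)\le\frac{48\iota}{\eta\beta},\qquad\sum q\chi\le48\iota .\tag{11}$$

There are at most $SA(J+1)\le SA\iota$ classes. So the events of Step 1 and all instances of (11) hold together with high probability.

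**Step 3: decomposition.** Sum (4) and (5) over the rounds. Since $L\log A\le SA$,

$$\sum_t\langle u_t,\theta^t-\theta^*\rangle\le2R_0+\underbrace{\sum_xq^*(x)\sum_t(y-\mu)}_{\text{Term (III)}}+\underbrace{\frac1\eta\sum_{t,x}q\,\big(e^{-\eta y}-P_xe^{-\eta w_x}\big)}_{\text{Term (IV)}} .$$

**Step 4: Term (III).** We have $y-\mu\le0$ in idle rounds and $y-\mu\le-1$ in saving rounds. In betting rounds $1\le q/\underline q\le1+2\kappa$, so (10) gives

$$y-\mu\le\frac q{\underline q}(\tilde y-\mu)+2\kappa|\tilde y-\mu|-2\kappa\omega\le\frac q{\underline q}(\tilde y-\mu)+\frac{\kappa\eta L^2}2 .$$

A class starts betting only after at least $48\iota/(\eta\beta)$ saving rounds. These cancel the first sum in (11). Hence Term (III) is at most $L\cdot T\kappa\eta L^2/2\le R_0$.

**Step 5: Term (IV).** Write

$$e^{-\eta y}-P_xe^{-\eta w_x}=(e^{-\eta y}-e^{-\eta\tilde y})+\chi+(e^{-\eta\tilde y}-1)\chi .$$

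The first term is at most $2\eta(\tilde y-y)$. We also have $|e^{-\eta\tilde y}-1|\le2\kappa$ and, by (10),

$$|\chi|\le\eta|\tilde y-\mu|+4\eta^2L^2\le\eta(\omega+5\eta L^2).$$

Thus

$$\frac1\eta\big(e^{-\eta y}-P_xe^{-\eta w_x}\big)\le\frac\chi\eta+6\kappa\omega+10\kappa\eta L^2+2\cdot\mathbb 1\{\text{saving}\}.$$

We weight this by $q$ and sum.

- By (8) and (10), the terms containing $\kappa$ contribute $O(\iota L\sqrt{LAT}+R_0)=O(\iota R_0)$.
- In saving rounds $q\le4\beta$. So the saving rounds have total weight $O(SA\iota^2/\eta)=O(\iota^2R_0)$.
- By (11), the terms $\chi/\eta$ of betting rounds contribute $O(\iota^2R_0)$.

It remains to bound the terms $\chi/\eta$ of idle and saving rounds. There Jensen's inequality gives $\chi\le1-e^{\eta(y^--y^\circ)}\le\eta\omega$.

In an idle round, either $\overline q\le2/T$ or $\overline q\le(\overline q-\underline q)/\kappa$. By (9), the idle rounds have total weight at most $2SA+8S^2\sum_t\Delta_t$. By (8), the idle and saving rounds together have weight

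$$\Omega=O\big(\iota^2S^{5/2}L^{-1/2}R_0\big).$$

By Cauchy–Schwarz, (8) and (10), their contribution is at most

$$8L\sqrt{\Omega\cdot16S^2A\iota^2}=O\Big(\iota^2\sqrt{R_0\,L^{3/2}S^{9/2}A}\Big)=O\big(\iota^2(R_0+LS^5A)\big).$$

Adding all the bounds proves the lemma for a sufficiently large absolute constant $C_0$. ∎
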